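# Trusting a Policy However Its Data Were Gathered: Horizon-Free Identification of Optimal Policies in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with an estimated Markov decision process (MDP) needs to know how much data makes its plan exactly optimal. Brunskill (2010) showed that $\tilde O(SH^4/g^2)$ samples of each state-action pair suffice, whatever exploration produced them. Here $S$ is the number of states, $H$ the effective horizon and $g$ the action gap. The sharper plug-in bounds proved since then assume sample sizes that are fixed in advance.

We show that $\tilde O(\tau^2B/g^2)$ samples suffice under arbitrary exploration, even if an adversary chooses the sample sizes after seeing the data. Here $\tau\le H$ measures the mixing of the optimal policy alone, and $B\le\tau$ is the span of its value. The bound has no dependence on $H$ and is polylogarithmic in $S$. It is optimal up to logarithms, and a stopping rule achieves it without knowing $g$, $\tau$ or $B$. Approximate optimality behaves differently: under adaptive sampling, the cost of an $\epsilon$-optimal plug-in policy rises from $\tilde\Theta(H^3/\epsilon^2)$ to $\tilde\Theta(H^5/\epsilon^2)$.

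---

A controller is often trained for a while and then deployed where errors are costly. Its training data rarely follow a fixed design. The agent returns to actions that looked promising, experiments end when their results seem clear, and old records are dropped. What remains may be only a table of transition counts. We ask when the *plug-in policy*, the optimal policy of the model estimated from such a table, is optimal in the true MDP.

Brunskill (2010), building on the stopping rule of Even-Dar, Mannor and Mansour (2006), proved that this happens once every pair has at least $\tilde O(SH^4/g^2)$ samples. Her proof uses confidence sets that hold at all times, so the counts may depend on the data. Later stopping rules also allow such counts (Al Marjani and Proutiere 2021; Boone and Tuynman 2025). They rely on confidence sets for whole transition distributions, which again costs a factor of $S$ at moderate confidence.

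More is known when the counts are fixed. Following Azar, Munos and Kappen (2013), Agarwal, Kakade and Yang (2020) and Li et al. (2020), Zurek and Chen (2026) proved that $O(H^3\ln(SA/\delta)/\epsilon^2)$ samples per pair make the plug-in policy $\epsilon$-optimal. They also replace one factor of $H$ by the span. For mixing MDPs, Wang, Blanchet and Glynn (2023) obtain the rate $t_{\rm mix}^3/\epsilon^2$ for estimating $Q^*$ up to an additive constant. With $\epsilon$ of order $g$, this gives horizon-free identification from a fixed design, and it is the closest earlier result to ours. One can apply these theorems to an ordered log by discarding all but the first samples of each pair. That changes the estimator, and it is not possible when only counts were kept or the records have already been selected.

We prove a horizon-free bound in Brunskill's original setting and in a broader one that permits selection of the data. To our knowledge it is the first bound in either setting that is free of polynomial factors in both $S$ and $H$. It also sharpens $t_{\rm mix}^3$ to $\tau^2B$. The main step is a compression argument that controls, at once, all the models an adversary could assemble. Two counterexamples show that adaptive counts really do change the behavior of the plug-in policy.

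## Background

An MDP $(P,r)$ has $S\ge2$ states, $A\ge2$ actions, transition distributions $P_{sa}$, deterministic rewards $r(s,a)\in[0,1]$ and a discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Distributions are row vectors, $\mathbf 1_x$ is the indicator of state $x$, and $\mathrm{sp}(f)=\max f-\min f$. Throughout, $\delta\in(0,1)$, the letters $c,C,C_0$ denote absolute constants, and
$$\ell=\ln(3S)\,\ln\ln(16S).$$

The *gaps* of a policy $\pi$ are the numbers $V^\pi(s)-Q^\pi(s,a)$ with $a\ne\pi(s)$. They are all positive exactly when $\pi$ is the unique optimal policy $\pi^*$, and then $g$ denotes the smallest. Considering a state that minimizes $V^*$ shows $g\le1$.

**Mixing.** For a stochastic matrix $M$ and $\gamma\in(0,1]$, let $\tau_\gamma(M)$ be the least $t\ge1$ such that
$$\mathrm{sp}(f)\le t\,\mathrm{sp}(f-\gamma Mf)\quad\text{for all }f,$$
or $\infty$ if there is none. This is a discounted form of the condition number of Seneta (1993). For $\gamma<1$, the vector $u_{xy}=(\mathbf 1_x-\mathbf 1_y)(I-\gamma M)^{-1}$ sums to zero, and $f(x)-f(y)=u_{xy}(f-\gamma Mf)$. Hence
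$$\tau_\gamma(M)=\max\Big\{1,\ \tfrac12\max_{x,y}\|u_{xy}\|_1\Big\}\le H.\tag{1}$$
The identity $f=\sum_{i<t}(\gamma M)^i(f-\gamma Mf)+(\gamma M)^tf$ gives $\tau_\gamma(M)\le2t_{\rm mix}(M)$ for every $\gamma$. Also, the spans of $f-Mf$ and $f-\gamma Mf$ differ by at most $\mathrm{sp}(f)/H\le\mathrm{sp}(f-\gamma Mf)$. Therefore
$$\tau_\gamma(M)\le2\tau_1(M),\qquad\text{and}\qquad\tau_1(M)\le2\tau_\gamma(M)\ \text{ if }\tau_\gamma(M)\le H/2.\tag{2}$$

We set $\tau=\tau_\gamma(P^{\pi^*})$ and $B=\max\{1,\mathrm{sp}(V^*)\}$, so that $B\le\tau\le H$. Nothing is assumed about other policies.

**Data.** Each pair $(s,a)$ has $K\ge1$ *streams*, each an i.i.d. sequence from $P_{sa}$. The collections of streams at different states are independent. Streams at one state may be arbitrarily dependent.

A model $\hat P$ is **$N$-admissible** if each row $\hat P_{sa}$ is the empirical distribution of the first $n_{sa}\ge N$ entries of one of that pair's streams. Our guarantees hold for all admissible models simultaneously, so the counts and streams may be chosen in any way.

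With $K=1$, let the $i$th visit to a pair reveal the $i$th entry of its stream. This covers every exploration strategy at every time, which is Brunskill's setting. Taking the streams to be $K$ shifts of one sequence allows old records to be dropped. Taking them to be $K$ data sources allows a source to be picked for each pair after inspection.

## Optimal Policy Identification

Our criterion solves the estimated MDP and evaluates a sample bound there. It needs no held-out data. By (1), the extra computation is one matrix inversion and a comparison of rows.

> **Algorithm 1: CertifyPolicy**
>
> **Input:** $\hat P$, counts $n_{sa}$, $r$, $\gamma$, $K$, $\delta$.
>
> 1. If some $n_{sa}<2$, return *not yet*.
> 2. Set $k=\lfloor\log_2\min n_{sa}\rfloor$ and $L_k=\ln(4SAKk^3/\delta)$.
> 3. Compute an optimal policy $\hat\pi$ of $(\hat P,r)$, its value $\hat V$ and its smallest gap $\hat g$.
> 4. Set $\hat\tau=\tau_\gamma(\hat P^{\hat\pi})$ and $\hat B=\max\{1,\mathrm{sp}(\hat V)\}$.
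> 5. If $2^k\hat g^2\ge8000\,\hat\tau^2\hat BL_k$, return $\hat\pi$. Otherwise return *not yet*.

The true span might be far larger than $\hat B$. To exclude this, the analysis uses span clipping (Fruit et al. 2018; Zurek and Chen 2025). Let $\mathcal T$ be the true Bellman optimality operator. For $b\ge1$, the *clipped operator*
$$V\mapsto\min\{\mathcal TV,\ b+\min_s\mathcal TV(s)\}$$
is a $\gamma$-contraction that preserves $[0,H]^S$. Its fixed point $V_b$ has span at most $b$. If $\mathrm{sp}(V^*)\le b$, or if $\mathrm{sp}(V_b)<b$, then $V_b=V^*$. At each state $V_b$ equals either $\mathcal TV_b$ or $\max V_b$, so
$$V_b(s)\ge\gamma P_{sa}V_b\quad\text{for all }s,a.\tag{3}$$

Given $\hat P$, define $\xi(s,a)=\gamma(P_{sa}-\hat P_{sa})V_b$. Then
$$r+\xi+\gamma\hat PV_b=r+\gamma PV_b.\tag{4}$$
Thus the transition error acts as a change of reward in the estimated model.

## Bounding the Transition Model Error

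The upper bounds use a single concentration inequality. Fix a pair and a positive function $w$. Along a stream $Z_1,Z_2,\dots$, the products $\prod_{i\le n}\big(w(Z_i)/P_{sa}w\big)$ form a nonnegative martingale of mean one. By Ville's inequality, they ever reach $e^\lambda$ with probability at most $e^{-\lambda}$. So for $\lambda>0$, except with probability $Ke^{-\lambda}$, every $N$-admissible row $p$ of that pair satisfies
$$p\ln w\le\ln(P_{sa}w)+\lambda/N.\tag{5}$$

The first lemma bounds the effect of $\xi$ through the mixing of the *estimated* chain. It adapts the total variance argument of Azar, Munos and Kappen (2013) to differences of occupancy measures. Its choice of $w$ is the usual betting factor (Waudby-Smith and Ramdas 2024).

**Lemma 1.** *Fix $b\ge1$, $N$ and $L>0$ such that $\theta=\sqrt{bL/N}$ satisfies $\theta b\le2/5$. With probability at least $1-2SAKe^{-L}$, the following holds for every $N$-admissible $\hat P$ and every policy $\pi$. With $t=\tau_\gamma(\hat P^\pi)$ and $E^\pi=(I-\gamma\hat P^\pi)^{-1}\xi^\pi$,*
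$$\|\xi\|_\infty\le\theta(b/2+2),\qquad\mathrm{sp}(E^\pi)\le\theta(4b+20t),\qquad\|E^\pi\|_\infty\le\theta(2b+10H).$$
*Moreover, the gaps of $\pi$ in $(\hat P,r)$ and in $(\hat P,r+\xi)$ differ by at most $\theta(5b+24t)$.*

*Proof.* Let $\beta=\theta/b$. At each pair apply (5) with $\lambda=L$ to the two functions $w=1\pm\beta(V_b-P_{sa}V_b)$. Write $x=(p-P_{sa})V_b$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\beta|x|-\beta^2\big(\mathrm{Var}_p(V_b)+x^2\big)\le L/N=\beta\theta.$$
As $\beta|x|\le1/2$, this gives
$$|\xi(s,a)|\le2\theta\big(\gamma\mathrm{Var}_{\hat P_{sa}}(V_b)/b+1\big)\le\theta(b/2+2)\le1.\tag{6}$$

Let $f=\max V_b-V_b$, which takes values in $[0,b]$. By (3) and $\max V_b\le H$, we have $\gamma P_{sa}f\ge f(s)-1$. By (6), $\gamma\hat P_{sa}f\ge f(s)-2$. Consequently
$$\gamma\mathrm{Var}_{\hat P_{sa}}(V_b)\le\gamma\hat P_{sa}f^2-(\gamma\hat P_{sa}f)^2\le\gamma\hat P_{sa}f^2-f(s)^2+4b.$$

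Suppose $\mu\ge0$ satisfies $\mu\le\mathbf 1_z+\gamma\mu\hat P^\pi$ for some state $z$. The measure $\mathbf 1_z+\gamma\mu\hat P^\pi-\mu$ is nonnegative and has mass at most one. Hence $\mu(\gamma\hat P^\pi f^2-f^2)\le b^2$, and (6) yields
$$\mu|\xi^\pi|\le\theta(2b+10\|\mu\|_1).\tag{7}$$

Taking $\mu$ to be a row of $(I-\gamma\hat P^\pi)^{-1}$ bounds $\|E^\pi\|_\infty$. For $M=\hat P^\pi$ we have $u_{xy}=\mathbf 1_x-\mathbf 1_y+\gamma u_{xy}M$. So the positive and negative parts of $u_{xy}$ also qualify as $\mu$, and by (1) each has mass at most $t$. Adding the two instances of (7) bounds $\mathrm{sp}(E^\pi)$.

Finally, a gap in $(\hat P,r)$ equals $r(s,\pi(s))-r(s,a)+\gamma(\hat P_{s\pi(s)}-\hat P_{sa})\hat V^\pi$. Adding $\xi$ to the reward changes it by at most $2\|\xi\|_\infty+\mathrm{sp}(E^\pi)$. ∎

It remains to show that no choice of counts makes the estimated chain mix slowly. A union bound over models would cost a factor of $S$, even with only two choices per row.

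Instead, we suppose that some model has a nearly invariant function, and we approximate that function by others with ever shorter descriptions. A function with a short description can violate (5) at only a few states. We run the true chain and record corrections at those states. Once the chain has mixed, the old description can be forgotten and only the corrections remain.

The principle that short descriptions limit overfitting is familiar from adaptive data analysis (Dwork et al. 2015). Spreading a union bound over independent rows appears in Zhang et al. (2024). Here the two are combined with repeated halving.

**Lemma 2.** *Fix a policy $\pi$ with $\tau_1(P^\pi)\le\tau_0<\infty$, and let $N\ge C_0\tau_0^2\ell^2\ln(SK\tau_0/\delta)$. With probability at least $1-\delta$, every $N$-admissible model satisfies $\tau_1(\hat P^\pi)\le C_0\tau_0\ell$.*

*Proof.* Write $P,\hat P$ for $P^\pi,\hat P^\pi$. Set
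$$J=\lfloor\log_2S\rfloor+1,\quad m=\lceil4\tau_0\rceil,\quad\kappa=\lceil\log_2(36J)\rceil,\quad t=m\kappa,\quad\eta=\frac1{60Jt}.$$
Then $1/\eta=O(\tau_0\ell)$, and we will show $\tau_1(\hat P)\le1/\eta$.

The map $I-P$ is injective, hence bijective, on functions modulo constants. So any $f$ equals $u-Pu$ plus a constant, where $\mathrm{sp}(u)\le\tau_0\,\mathrm{sp}(f)$. By telescoping, $\frac1m\sum_{i<m}P^if$ has span at most $\mathrm{sp}(f)/2$. The polynomial
$$q(x)=\Big(\frac1m\sum_{i<m}x^i\Big)^\kappa=\sum_{i=0}^tq_ix^i$$
has nonnegative coefficients summing to one, and it satisfies
$$\mathrm{sp}(q(P)f)\le\mathrm{sp}(f)/(36J).\tag{8}$$

*Step 1: short descriptions have few bad states.* We use $\mathbb R^2$-valued functions $w=(w^+,w^-)$, on which matrices act componentwise. Let
$$\mathcal G=(\eta\mathbb Z\cap[-3,3])^2,\qquad R_0=I,\qquad R_j=\sum_{i=j}^tq_iP^{i-j}\quad(1\le j\le t).$$
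An *atom* is a function $P^iR_j(y\mathbf 1_s)$ with $0\le i,j\le t$, $y\in\mathcal G$ and $s$ a state. There are at most $\Lambda=(t+1)^2S|\mathcal G|$ atoms. Let $\mathcal F_d$ consist of the sums of a constant in $\mathcal G$ and at most $d$ atoms. This class does not depend on the data, and $|\mathcal F_d|\le\Lambda^{d+1}$.

Set $\lambda=4t\ln\Lambda+\ln(4KS/\delta)$. Since $\ln\Lambda=O(\ln(S\tau_0))$, a large enough $C_0$ ensures $\lambda/N\le\eta$.

Call $s$ *bad* for a positive $w$ if (5) fails for $w^+$ or $w^-$ at some admissible row of $(s,\pi(s))$. For fixed $w$, states are bad independently, each with probability at most $2Ke^{-\lambda}$. The probability that, for some integer $a\ge1$, a positive member of $\mathcal F_{4ta-1}$ has at least $a$ bad states is therefore at most
$$\sum_{a\ge1}\big(\Lambda^{4t}\cdot2KSe^{-\lambda}\big)^a=\sum_{a\ge1}(\delta/2)^a\le\delta.$$
Outside this event,
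$$\text{for all }d,\text{ each positive }w\in\mathcal F_d\text{ has at most }d/(4t)\text{ bad states.}\tag{9}$$
The rest of the proof is deterministic.

*Step 2: envelopes.* Suppose an admissible $\hat P$ has $\tau_1(\hat P)>1/\eta$. Then some $h$ has $\max h=\frac12$, $\min h=-\frac12$ and $\mathrm{sp}(h-\hat Ph)\le\eta$. The function $h-\hat Ph$ is nonnegative at a maximizer of $h$ and nonpositive at a minimizer. Thus $\|h-\hat Ph\|_\infty\le\eta$.

Call $w$ an *$\alpha$-envelope* if, at every state,
$$w^+\ge e^{h-\alpha},\qquad w^-\ge e^{-h-\alpha},\qquad w^++w^-\le2e^\alpha\cosh\tfrac12.$$
The function $v=(e^h,e^{-h})$ is a $0$-envelope, and averages of $\alpha$-envelopes are $\alpha$-envelopes. An $\alpha$-envelope $w$ with $\alpha\le1/6$ has entries in $[\frac12,\frac52]$, and it has two further properties.

- **(a)** Changing its entries by at most $\rho\le1/10$ gives an $(\alpha+3\rho)$-envelope.
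- **(b)** There is a $\mathcal G$-valued $z$, supported on the bad states of $w$, such that $Pw+z$ is an $(\alpha+3\eta)$-envelope.

For (a), each entry is multiplied by a factor in $[1-2\rho,1+2\rho]\subset[e^{-3\rho},e^{3\rho}]$.

For (b), first let $s$ be a state that is not bad. Averaging preserves the third envelope condition, and (5) gives
$$\ln P_sw^\pm\ge\hat P_s\ln w^\pm-\eta\ge\pm\hat P_sh-\alpha-\eta\ge\pm h(s)-\alpha-2\eta.$$
At a bad state, choose $z(s)$ so that $P_sw+z(s)$ is within $\eta$ of $v(s)$, and apply (a) to $v$.

*Step 3: halving the description.* Say that $w$ has *size $d$* if it is a constant in $\mathcal G$ plus at most $d$ atoms of the form $R_j(y\mathbf 1_s)$. Rounding $v$ to $\mathcal G$ gives a $3\eta$-envelope of size $S$.

Given an envelope $w_0$ of size $d$, use (b) to form $w_i=Pw_{i-1}+z_i$ for $i=1,\dots,t$. Then
$$w_i=P^iw_0+\sum_{j=1}^iP^{i-j}z_j.$$
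Each $z_i$ has at most $d/(2t)$ nonzero values. Indeed, if this holds for the earlier corrections, then $w_{i-1}\in\mathcal F_{2d}$ and (9) applies.

Now take the average
$$\sum_{i=0}^tq_iw_i=q(P)w_0+\sum_{j=1}^tR_jz_j.$$
By (8), $q(P)w_0$ is within $1/(36J)+\eta$ of a constant in $\mathcal G$. Replace it by that constant. The result is an envelope of size $\lfloor d/2\rfloor$, and $\alpha$ has grown by at most $3t\eta+3\eta+1/(12J)$.

After $J$ such rounds the size is zero. Throughout,
$$\alpha\le3\eta(1+J)+\tfrac1{20}+\tfrac1{12}\le\tfrac1{40}+\tfrac1{20}+\tfrac1{12}<\tfrac16,$$
so every use of (a) and (b) was valid. We have reached a *constant* $\frac16$-envelope. Evaluating it at the extremes of $h$ gives $w^+,w^-\ge e^{1/3}$. This contradicts the third condition, because $e^{1/6}>\cosh\frac12$. ∎

## Convergence to Optimal

We can now state the main result.

**Theorem 1.** *Consider an MDP with gap $g>0$, and let*
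$$N\ \ge\ C\,\frac{\tau^2B}{g^2}\,\ell^2\,\ln\frac{SAK\tau}{\delta}.\tag{10}$$
*With probability at least $1-\delta$, the policy $\pi^*$ is the unique optimal policy of every $N$-admissible model. The same conclusion holds if $N\ge3600\,H^2B\ln(4SAK/\delta)/g^2$.*

In particular, under any exploration, the plug-in policy is optimal at all times after each pair has been tried $N$ times.

*Proof.* We first find $T\ge B$ such that $\tau_\gamma(\hat P^{\pi^*})\le T$ for all admissible models. By (1), $T=H$ always works. We use this choice for the second claim, and for the first when $\tau>H/2$. When $\tau\le H/2$, (2) lets us apply Lemma 2 with $\tau_0=2\tau$ and confidence $\delta/2$. A second use of (2) then gives $T=4C_0\tau\ell$.

Let $L=\ln(4SAK/\delta)$. In every case $N\ge3600\,T^2BL/g^2$, provided $C$ is large enough. Apply Lemma 1 with $b=B$, so that $V_b=V^*$ and $\theta b\le\theta T\le g/60$. The lemma fails with probability at most $\delta/2$.

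By (4), the MDP $(\hat P,r+\xi)$ has the same optimal $Q$-function as the true MDP. The gaps of $\pi^*$ in it are thus at least $g$. Removing $\xi$ changes them by at most $29\theta T<g/2$, so $\pi^*$ is uniquely optimal in $(\hat P,r)$. ∎

The proof also shows that, on the same event,
$$\hat g\ge g/2,\qquad\hat B\le B+24\theta T\le2B,\qquad\hat\tau\le T.\tag{11}$$

**Theorem 2.** *For every MDP, with probability at least $1-\delta$, any policy that Algorithm 1 returns on any admissible model is the unique optimal policy. If $g>0$, then with probability at least $1-\delta$ the algorithm returns $\pi^*$ whenever*
$$\min_{s,a}n_{sa}\ \ge\ C\,\frac{\tau^2B}{g^2}\,\ell^2\Big(\ln\frac{SAK\tau}\delta+\ln\ln\frac3g\Big).$$

*Proof.* Apply Lemma 1 with $N=2^k$, $L=L_k$ and $b=2^j$, for all $1\le j\le k$ that meet its hypothesis. The total failure probability is at most $\sum_k\delta/(2k^2)\le\delta$.

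Suppose the test passes, and let $b$ be the power of two in $[2\hat B,4\hat B)$. Since $\hat g\le1$ and $\hat B\le\hat\tau$, we have $b\le2^k$, $b\le4\hat\tau$ and $44\theta\hat\tau<\hat g$. In particular $\theta b\le2/5$, so Lemma 1 applies. It shows that $\hat\pi$ remains uniquely optimal in $(\hat P,r+\xi)$. Its value $W$ there satisfies
$$\mathrm{sp}(W)\le\hat B+36\theta\hat\tau<\hat B+1\le b.$$
Hence $W$ is the fixed point of the clipped operator of $(\hat P,r+\xi)$. By (4), so is $V_b$. Thus $V_b=W$ has span below $b$, which forces $V_b=V^*$. Using (4) again, $(\hat P,r+\xi)$ and the true MDP have the same optimal $Q$-function. So $\hat\pi$ is uniquely optimal in the true MDP.

For the second claim, (11) shows that the test passes once $2^k\ge aL_k$, where $a=64000\,T^2B/g^2$ and $T=O(\tau\ell)$. This holds whenever $2^k$ exceeds a constant times $a(\ln(SAK/\delta)+\ln\ln a)$. Finally, $\ln\ln a=O(\ln(S\tau)+\ln\ln(3/g))$. ∎

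## Sample Bounds

Table 1 compares Theorem 1 with earlier bounds. We then examine its tightness and contrast it with $\epsilon$-optimality.

| Result | Samples per pair | Data-dependent counts |
|---|---|---|
| Brunskill (2010) | $SH^4/g^2$ | allowed |
| Zurek and Chen (2026) | $H^3/g^2$, or $H^2B/g^2$ | not covered |
| Wang, Blanchet and Glynn (2023) | $t_{\rm mix}^3/g^2$ | not covered |
| Theorems 1 and 2 | $\tau^2B/g^2$ | allowed, as is selection |

*Table 1: Leading terms for exact identification, without logarithms. Always $B\le\tau\le\min\{H,2t_{\rm mix}\}$.*

First, no method improves on the factor $\tau^2B/g^2$, even with fixed counts. The proof is a standard change of measure.

**Theorem 3.** *Let $S\ge4$, $4\le B\le\tau\le H$, $g\le1/48$ and $\delta\le1/4$. Suppose a procedure uses $N$ independent samples per pair. If it finds $\pi^*$ with probability at least $1-\delta$ in every MDP with gap at least $g$ and parameters at most $\tau$ and $B$, then $N\ge c\,\tau^2B\ln(S/\delta)/g^2$.*

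*Proof.* Let $p=2/B$ and $q=2/\tau$. Take a sink and $J=\lfloor(S-1)/3\rfloor$ triples of states $(d,+,-)$. Each triple has a parameter $\omega\in[0,1]$.

- At the sink and at leftover states, action 1 pays $3/4$ and leads to the sink.
- At $\pm$, action 1 pays $\frac34\pm\frac14$. It jumps to the sink with probability $q$, to $+$ with probability $p(1+\omega)/2$, and to $-$ with probability $p(1-\omega)/2$. Otherwise it stays.
- At $d$, action 1 pays $3/4$ and leads to $+$ or $-$ with equal probability. Action 2 pays $\frac34+g$ and leads to the sink.
- Every other action pays $0$ and moves as action 1 does when $\omega=0$.

After subtracting $3H/4$, the values at $\pm$ under action 1 are $x\pm y$, where
$$y=\frac{1/4}{1-\gamma(1-p-q)}\in\Big[\frac1{12p},\frac1{4p}\Big],\qquad x=\frac{\gamma p\,\omega y}{1-\gamma(1-q)}.$$
Since $\gamma x\ge\omega/(48q)$, some $\omega_*\le192g/\tau\le1$ gives $\gamma x=2g$. Let $M_0$ have $\omega=0$ everywhere, and let $M_i$ have $\omega=\omega_*$ in triple $i$ only.

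At $d$, action 2 is optimal if $\omega=0$ and action 1 is optimal if $\omega=\omega_*$, each with gap $g$. Actions that pay zero have gap at least $1/2$. The span is at most $B/4+3g\le B$.

The sink is reached in expected time at most $1+1/q\le\tau$. A function $f$ vanishing at the sink is the expected discounted sum of $f-\gamma P^{\pi^*}f$ up to that time, and this summand also vanishes at the sink. Hence $\tau_\gamma(P^{\pi^*})\le\tau$.

Under $M_0$, the procedure outputs the optimal policy of some $M_i$ with probability at most $\delta/J$. Under $M_i$ it does so with probability at least $3/4$. The two MDPs differ in two rows, each with $\chi^2$-divergence at most $p\omega_*^2$. The data processing inequality gives
$$2Np\omega_*^2\ge\tfrac34\ln(J/\delta)-\ln2\ge\tfrac14\ln(J/\delta).$$
Substituting for $p$ and $\omega_*$ and using $J\ge S/6$ proves the claim. ∎

Next, the factor $\ell^2$ in (10) cannot be dropped altogether.

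**Proposition 4.** *There are MDPs with arbitrarily large $S$, with $A=2$, $\tau=B=1$ and $g=1/400$, that have the following property. An adaptive rule with $K=1$ gives each pair at least $c(\ln S/\ln\ln S)^2$ samples, yet the plug-in policy is suboptimal with probability at least $0.9$.*

*Proof.* Take an integer $H\ge1000$, and let $N=H^2$ and $S=(2N)^{3H}$. Give half the states sign $\chi=1$ and half $\chi=-1$. All transitions are uniform. Action 1 pays $\frac12+\chi(s)/4$, and action 2 pays $g$ less.

To *tilt* a pair, draw $N$ samples, and draw $N$ more unless their sign sum $X$ is positive. The resulting mean sign has expectation $\mathbb E|X|/(4N)\ge1/(6H)$ by Khintchine's inequality. Its variance is at most $2/N$.

Fix a state $x$. Tilt $(x,2)$, then tilt action 1 at each observed successor, and continue until the resulting tree has depth $H$. Except with probability $2(2N)^{-H}$ no state repeats, so we may calculate with independent draws at all nodes.

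Let $Y_j$ be the mean sign at depth $j$, weighted by estimated path probabilities. The weights at depth $j-1$ are at most $N^{1-j}$. Hence $\mathbb EY_j\ge1/(6H)$ and $\mathrm{Var}\,Y_j\le2N^{-j}$. So $Y=\frac14\sum_{j=1}^H\gamma^jY_j$ has mean at least $1/96$ and standard deviation at most $1/H$. By Chebyshev's inequality, $Y\ge2g$ with probability at least $0.96$.

Suppose for now that all untilted rows are exact. Let $\bar U$ be the average over states of $\hat V^{\pi^*}-H/2$. Averaging the Bellman equations gives $|\bar U|\le H^2(2N)^{-2H}<g/2$. Unrolling them along the tree gives
$$\hat Q^{\pi^*}(x,2)-\hat V^{\pi^*}(x)=-g+Y+(\gamma^{H+1}-\gamma)\bar U>g/2.$$
So $\pi^*$ is not optimal in the estimated model. By continuity, this persists with probability as near one as we wish when the untilted pairs are sampled often enough. ∎

Finally, the fixed-count $\epsilon$-optimality guarantee of Zurek and Chen (2026) does not extend to adaptive counts. The required number of samples grows by a factor of $H^2$.

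**Theorem 5.**

*(i) Let $\epsilon\le H$ and $N\ge900H^5\ln(2SAK/\delta)/\epsilon^2$. With probability at least $1-\delta$, the plug-in policy of every $N$-admissible model is $\epsilon$-optimal.*

*(ii) Let $H\ge20$ and $N\ge H^3$. There is an MDP with $O(NH)$ states and a two-stage sampling rule, with $K=1$ and at least $N$ samples per pair, such that with probability at least $0.8$ the plug-in policy loses at least $c\sqrt{H^5/N}$ at some state.*

*Proof.* (i) Use Lemma 1 with $b=H$ and $L=\ln(2SAK/\delta)$. Adding $\xi$ changes the value of every policy by at most $12\theta H$. By (4), $\|\hat Q^*-Q^*\|_\infty\le15\theta H$. Each chosen action therefore has true gap at most $30\theta H$, and the policy loses at most $30\theta H^2\le\epsilon$.

(ii) Let $M=\lceil NH\rceil$ and $\Delta=\sqrt{H^3/N}/50000$. The MDP is as follows.

- A hub leads uniformly to one of $M$ leaves.
- At leaf $i$, action *back* pays $\frac12-\Delta$ and returns to the hub. Action *go* leads to a state $y_i$.
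- State $y_i$ moves to each of two absorbing states with probability $1/(2H)$, and otherwise stays. The absorbing states pay $1$ and $0$.
- The hub, the action *go* and the states $y_i$ pay $1/2$.
- At non-leaf states, a second action pays $0$ and leads to the zero-reward absorbing state. It plays no role.

Subtract $H/2$ from all values. The optimal value of the hub is then $0$.

The rule first samples every pair $N$ times. It then takes further samples at those $y_i$ whose leaf was not seen from the hub. It takes enough that, with probability $0.9$, all their estimated values are at most $\Delta$.

Among the first $N$ samples at $y_i$, let $X$ be the number of exits to reward $1$ minus the number to reward $0$. Let $\hat p$ be the fraction of exits. These samples give *go* the estimated value
$$\frac{\gamma^2HX}{2N(1-\gamma+\gamma\hat p)}.$$
Call leaf $i$ *lucky* if $X\ge\frac12\sqrt{N/H}$ and $\hat p\le50/H$. For a lucky leaf the displayed value is at least $200\Delta$. The variable $X$ is symmetric, with $\mathbb EX^2=N/H$ and $\mathbb EX^4\le4(N/H)^2$. By the Paley–Zygmund and Markov inequalities, a leaf is lucky with probability at least $\frac9{128}-\frac1{50}\ge\frac1{20}$.

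Let $F$ be the fraction of hub samples that land on lucky leaves. Its variance is at most $\frac14(\frac1N+\frac1M)\le\frac1{2N}$. Since $N\ge8000$, we have $F\ge1/40$ with probability at least $0.9$. The estimated optimal value $v$ of the hub then satisfies
$$v\ge\gamma\big(200\Delta F+(1-F)(\gamma v-\Delta)\big),$$
which implies $v\ge4\gamma\Delta$. So *back* has estimated value $\gamma v-\Delta>2\Delta$, and every unseen leaf chooses it.

A fraction $\phi\ge1-N/M\ge\gamma$ of the leaves therefore choose *back*. The true loss at the hub is
$$\frac{\gamma\phi\Delta}{1-\gamma^2\phi}\ge\frac{\gamma^2\Delta}{1-\gamma^3}\ge0.3\,\Delta H.\qquad∎$$

## Conclusion

Once each pair has $\tilde O(\tau^2B/g^2)$ samples, the plug-in policy is exactly optimal however the counts were chosen. This can be certified from the count table, and the rate is optimal up to logarithms. Worst-case guarantees of approximate optimality lose a factor of $H^2$ on the same kind of data. This contrast supports Brunskill's proposal to end training by identifying the optimal policy.

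Two matters remain open. Our constants are too large for direct practical use. Also, ignoring iterated logarithms, the correct power of $\ln S$ in Theorem 1 is only located between two and three.

## References

- Agarwal, A.; Kakade, S.; and Yang, L. 2020. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*.
- Al Marjani, A., and Proutiere, A. 2021. Adaptive sampling for best policy identification in Markov decision processes. In *ICML*.
- Azar, M. G.; Munos, R.; and Kappen, H. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Boone, V., and Tuynman, A. 2025. Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.
- Brunskill, E. 2010. When policies can be trusted: Analyzing a criteria to identify optimal policies in MDPs with unknown model parameters. In *ICAPS*.
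- Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Fruit, R.; Pirotta, M.; Lazaric, A.; and Ortner, R. 2018. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *ICML*.
- Li, G.; Wei, Y.; Chi, Y.; and Chen, Y. 2020. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
- Seneta, E. 1993. Sensitivity of finite Markov chains under perturbation. *Statistics & Probability Letters* 17.
- Wang, S.; Blanchet, J.; and Glynn, P. 2023. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477, revised version.
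- Waudby-Smith, I., and Ramdas, A. 2024. Estimating means of bounded random variables by betting. *JRSS B* 86.
- Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the sample complexity of online reinforcement learning. In *COLT*.
- Zurek, M., and Chen, Y. 2025. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. In *COLT*.
- Zurek, M., and Chen, Y. 2026. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
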